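# A Short Proof of the Consistency of Predictive Least Squares

Claude

*Autonomous unpublished manuscript*

A short proof is given of Rissanen's theorem that predictive least squares estimates the number of regressor variables consistently, in probability. The assumptions are the original ones: independent normal errors of equal variance, and finitely many deterministic regressors whose moment matrix has a positive definite limit. The proof rests on the observation that the differences between the squared prediction errors of a rival model and those of the true model, taken at distinct times, are never positively correlated. No asymptotic expansion of the criterion is needed.

## 1. Introduction

The predictive least-squares (PLS) principle selects the regression model with the smallest sum of squared prediction errors, each observation being predicted by a least-squares fit to the earlier ones. Rissanen (1986) proved it consistent in the linear gaussian regression problem. His proof subtracts the sum of the squared noise terms from the criterion and finds the variance of the remainder by enumerating fourth moments. A blocking argument then shows that, for a correct model with $k$ parameters, the mean of the remainder is asymptotically $k\sigma^2\ln n$.

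The subject has since been developed for autoregressions (Wax, 1988; Hannan, McDougall & Poskitt, 1989; Hemerly & Davis, 1989), for normal regression (Speed & Yu, 1993), and for stochastic regression (Wei, 1992); see Ing (2007) for further references. Wei writes the criterion as a residual sum of squares plus a penalty, and gives conditions for almost sure consistency, a stronger conclusion than the one at issue here. Specialized to the gaussian problem, his decomposition gives the shortest earlier route that we know. It calls for the updating identity for the residual sum of squares, the logarithmic growth of the mean penalty, a law of large numbers for the penalty, and a comparison of the residual sums of squares of the competing models.

In this paper we compare each rival directly with the true model, one observation at a time. The differences of the squared errors turn out to be nonpositively correlated, so that their covariances can be discarded. What remains is the variance of a single difference. As a result, the accumulated difference has a variance at most of the order of its mean, and we need only know that the mean tends to infinity, however slowly. One variance bound serves for too large and too small models alike. Residual sums of squares, matrix updating formulas, determinants, logarithmic estimates, and martingale theorems all drop out.

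The plan of applying Chebyshev's inequality is Rissanen's. Like him, we use the independence of successive prediction errors, which is classical (Brown, Durbin & Evans, 1975). The mean and variance of a difference of two accumulated scores are also considered by Dawid & Musio (2015, §8.4), for another scoring rule and by way of logarithmic approximations. Our contribution is the correlation inequality (B.2) and the variance bound (B.3), which we have not met in the literature.

## 2. Prediction errors in linear regression

We observe numbers $y_t$ together with vectors $x_t=(x_{1,t},\dots,x_{K,t})^{\mathsf T}$, for $t=1,2,\dots$. The model of order $k$, where $0\le k\le K$, uses the first $k$ regressor variables. Put

$$C_t=\sum_{i\le t}x_ix_i^{\mathsf T},$$

and let $t_0$ be an index for which $C_{t_0}$ is positive definite; assumption (3.2) below provides one. For $t>t_0$, let $H_t(k)$ be the $K\times K$ matrix obtained by inverting the leading $k\times k$ block of $C_{t-1}$ and setting all other entries to zero. The least-squares fit of order $k$ to the first $t-1$ observations predicts $y_t$ with the error

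$$e_t(k)=y_t-x_t^{\mathsf T}H_t(k)\sum_{i<t}x_iy_i\qquad(t>t_0).\tag{2.1}$$

For $t\le t_0$ the errors $e_t(k)$ may come from any starting rule that does not depend on the sample size $n$. This includes Rissanen's rule of fitting only as many parameters as the past data determine. The PLS estimate $\hat k(n)$ is the smallest $k$ that minimizes

$$I_n(k)=\sum_{t=1}^n e_t^2(k).\tag{2.2}$$

As in Rissanen's consistency proof, the observations are processed in their given order.

## 3. Consistency

Suppose that

$$y_t=x_t^{\mathsf T}\theta+\varepsilon_t,\tag{3.1}$$

where the $\varepsilon_t$ are independent normal variables with mean zero and variance $\sigma^2>0$. The true order $m$ is the index of the last nonzero component of $\theta$, with $m=0$ if $\theta=0$. The regressors are deterministic and satisfy

$$\frac1nC_n\to C,\qquad C\ \text{positive definite}.\tag{3.2}$$

This is condition (4.2) of Rissanen (1986), taken with $N=0$ and $k=K$. The regressors need not be bounded.

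**THEOREM 1** (Rissanen, 1986) *Let $K$ be finite, and assume the gaussian model* (3.1) *with deterministic regressors satisfying* (3.2). *Then $\mathsf P\{\hat k(n)=m\}\to1$ as $n\to\infty$.*

Appendix A derives what we need about the means and covariances of the prediction errors, and Appendix B proves the theorem.

## Appendix A

By rescaling we may take $\sigma=1$. From now on $s,t>t_0$, and an unmarked sum runs over $t_0<t\le n$. With $z_t=\sum_{i<t}x_i\varepsilon_i$, equations (2.1) and (3.1) give

$$e_t(k)=\lambda_t(k)+\varepsilon_t-x_t^{\mathsf T}H_t(k)z_t,\qquad \lambda_t(k)=x_t^{\mathsf T}[I-H_t(k)C_{t-1}]\theta.\tag{A.1}$$

The errors are thus jointly normal with means $\lambda_t(k)$. The first $k$ columns of $H_t(k)C_{t-1}$ are those of the identity matrix. Consequently

$$\lambda_t(k)=0\quad(k\ge m),\qquad H_s(k)C_{s-1}H_t(j)=H_t(j)\quad(j\le k).\tag{A.2}$$

Write $v_t(k)=1+x_t^{\mathsf T}H_t(k)x_t$. The first lemma combines the independence mentioned in the introduction with an instance of the familiar fact that an efficient estimate is uncorrelated with its difference from another unbiased one (see, for example, Hausman, 1978).

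**LEMMA 1** *For $j\le k$ and $s\le t$,*

$$\operatorname{cov}[e_s(k),e_t(j)]=\begin{cases}0&\text{if }s<t,\\ v_t(j)&\text{if }s=t.\end{cases}$$

*Proof.* Since $\mathsf E z_sz_t^{\mathsf T}=C_{s-1}$, the covariance of the two terms containing $z$ in (A.1) is, by (A.2),

$$x_s^{\mathsf T}H_s(k)C_{s-1}H_t(j)x_t=x_s^{\mathsf T}H_t(j)x_t.$$

If $s<t$, the only other contribution is $-\mathsf E[\varepsilon_sz_t^{\mathsf T}]H_t(j)x_t=-x_s^{\mathsf T}H_t(j)x_t$. If $s=t$, the only other contribution is $\mathsf E\varepsilon_t^2=1$. ∎

In particular, for each $k$ the errors $e_t(k)$ are independent with variances $v_t(k)$. These variances are nondecreasing in $k$, because $v_t(k)-v_t(j)=\operatorname{var}[e_t(k)-e_t(j)]$ for $j\le k$.

Now fix $k\ne m$ and put

$$d_t=v_t(k)-v_t(m),\qquad A_n=\sum d_t,\qquad B_n=\sum\lambda_t^2(k).$$

The $d_t$ are all nonnegative if $k>m$, and all nonpositive if $k<m$.

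**LEMMA 2** (i) *For every $j$, $v_t(j)\to1$; hence $A_n/n\to0$.* (ii) *If $k<m$, then $B_n/n$ has a positive limit.* (iii) *If $k>m$, then $A_n\to\infty$.*

*Proof.* By (3.2), $tH_t(j)$ tends to the matrix $H(j)$ formed in the same way from $C$, and $\operatorname{tr}H(j)C=j$. Also $x_tx_t^{\mathsf T}/t=(C_t-C_{t-1})/t\to0$. This gives (i).

For any convergent sequence of matrices $M_t\to M$ we have

$$\frac1n\sum x_t^{\mathsf T}M_tx_t\to\operatorname{tr}MC.\tag{A.3}$$

Indeed, with $M$ in place of $M_t$ this follows from (3.2). The replacement changes the left-hand side by at most $n^{-1}\sum\|M_t-M\|\,|x_t|^2$, which tends to zero because $\|M_t-M\|\to0$ and $n^{-1}\sum|x_t|^2$ is bounded.

For (ii), take $M_t=b_tb_t^{\mathsf T}$, where $b_t=[I-H_t(k)C_{t-1}]\theta$ tends to $b=[I-H(k)C]\theta$. Row $m$ of $H(k)$ vanishes, so the $m$th component of $b$ is $\theta_m\neq0$. Hence $B_n/n\to b^{\mathsf T}Cb>0$.

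For (iii), take $M_t=t[H_t(k)-H_t(m)]$. Since $d_t\ge0$, we get for every $N\ge t_0$

$$\sum_{t>N}d_t\ \ge\ \lim_{n\to\infty}\sum_{N<t\le n}\frac tn\,d_t=k-m\ge1.$$

The tails of the series do not tend to zero, so it diverges. ∎

## Appendix B

*Proof of Theorem 1.* A normal variable $U$ with mean $\lambda$ and variance $v$ has $\operatorname{var}U^2=2v^2+4\lambda^2v$. Further, if $U$ and $V$ are jointly normal and $\mathsf EV=0$, then

$$\operatorname{cov}(U^2,V^2)=2[\operatorname{cov}(U,V)]^2\ge0.\tag{B.1}$$

To check this form of the formula of Isserlis (1918), write $U=cV+Z$ with $Z$ independent of $V$. Both sides then equal $2c^2(\mathsf EV^2)^2$.

Fix $k\neq m$, and let

$$\Delta_t=e_t^2(k)-e_t^2(m),\qquad D_n=\sum\Delta_t,$$

so that $\mathsf ED_n=A_n+B_n$. The errors of each model are independent, and those of the true model have mean zero. Therefore, by (B.1), for $s\ne t$,

$$\operatorname{cov}(\Delta_s,\Delta_t)=-\operatorname{cov}[e_s^2(k),e_t^2(m)]-\operatorname{cov}[e_s^2(m),e_t^2(k)]\le0.\tag{B.2}$$

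Let $\bar v$ be an upper bound for all the $v_t(j)$, which exists by Lemma 2(i). By Lemma 1, the covariance of $e_t(k)$ and $e_t(m)$ is the smaller of their variances. Using (B.1) again, we get

$$\begin{aligned}\operatorname{var}\Delta_t&=2v_t^2(k)+4\lambda_t^2(k)v_t(k)+2v_t^2(m)-4\min\{v_t^2(k),v_t^2(m)\}\\&=2|v_t^2(k)-v_t^2(m)|+4\lambda_t^2(k)v_t(k)\\&\le4\bar v\,[\,|d_t|+\lambda_t^2(k)].\end{aligned}$$

The $d_t$ are of one sign, so (B.2) yields

$$\operatorname{var}D_n\le\sum\operatorname{var}\Delta_t\le4\bar v\,(|A_n|+B_n).\tag{B.3}$$

We now apply Lemma 2. If $k>m$, then $B_n=0$ and $A_n\to\infty$. If $k<m$, then $B_n\to\infty$ and $A_n=o(B_n)$. In both cases

$$\mathsf ED_n\to\infty,\qquad\operatorname{var}D_n=O(\mathsf ED_n),\tag{B.4}$$

and Chebyshev's inequality shows that $D_n/\mathsf ED_n\to1$ in probability.

Finally, $I_n(k)-I_n(m)=W+D_n$, where the contribution $W$ of the first $t_0$ observations does not depend on $n$. Hence $\mathsf P\{I_n(k)\le I_n(m)\}\to0$. Summing over the finitely many $k\ne m$ proves the theorem. ∎

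*Remark.* Rissanen's proof also gives a rate of convergence, which is not part of his theorem but is easily recovered. Suppose that $\mathsf E|W|<\infty$, as holds for his starting rule. Then (B.4) and the inequalities of Chebyshev and Markov give, for large $n$,

$$\mathsf P\{\hat k(n)=k\}\le\frac{4\operatorname{var}D_n}{(\mathsf ED_n)^2}+\frac{2\,\mathsf E|W|}{\mathsf ED_n}=O(1/\mathsf ED_n).$$

For $k<m$ this is $O(1/n)$. For $k>m$, (A.3) gives $G_n=\sum td_t\sim(k-m)n$, and summation by parts gives

$$\mathsf ED_n=\frac{G_n}{n}+\sum_{t_0<t<n}\frac{G_t}{t(t+1)}\sim(k-m)\ln n,$$

so that the bound is $O(1/\ln n)$.

## References

BROWN, R. L., DURBIN, J., & EVANS, J. M. 1975 Techniques for testing the constancy of regression relationships over time. *J. R. Statist. Soc.* B **37**, 149–192.

DAWID, A. P., & MUSIO, M. 2015 Bayesian model selection based on proper scoring rules. *Bayesian Anal.* **10**, 479–499.

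HANNAN, E. J., MCDOUGALL, A. J., & POSKITT, D. S. 1989 Recursive estimation of autoregressions. *J. R. Statist. Soc.* B **51**, 217–233.

HAUSMAN, J. A. 1978 Specification tests in econometrics. *Econometrica* **46**, 1251–1271.

HEMERLY, E. M., & DAVIS, M. H. A. 1989 Strong consistency of the PLS criterion for order determination of autoregressive processes. *Ann. Statist.* **17**, 941–946.

ING, C.-K. 2007 Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series. *Ann. Statist.* **35**, 1238–1277.

ISSERLIS, L. 1918 On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika* **12**, 134–139.

RISSANEN, J. 1986 A predictive least-squares principle. *IMA J. Math. Control Inform.* **3**, 211–222.

SPEED, T. P., & YU, B. 1993 Model selection and prediction: normal regression. *Ann. Inst. Statist. Math.* **45**, 35–54.

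WAX, M. 1988 Order selection for AR models by predictive least squares. *IEEE Trans. Acoust. Speech Signal Process.* **36**, 581–588.

WEI, C. Z. 1992 On predictive least squares principles. *Ann. Statist.* **20**, 1–42.
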